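# Optimal sample complexity for second-order stationarity under arbitrary deterministic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many extra samples do deterministic constraints cost when one seeks an $(\epsilon,\gamma)$-second-order stationary point of a nonconvex expectation? We show that, in the worst case and up to logarithms, they cost none. For sample functions with Lipschitz gradients and Hessians and bounded noise, we give a tilted randomized method, Tiram, that uses $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ stochastic Hessians. It works on every closed feasible set, given a feasible point and a deterministic solver for cubic models on that set. The constants do not depend on the set. The total, $\tilde O(\epsilon^{-3}+\gamma^{-3})$, matches the known unconstrained lower bound. It improves the bound $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4})$ of Shi, Zuo, Liu and Wang, which requires equality constraints, a uniform constraint qualification and additional smoothness. For smooth equality and inequality constraints and a nearly feasible start, Tiram needs only polynomial work and no constraint qualification.

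**Keywords:** Nonconvex constrained optimization, second-order stationarity, variance reduction, sample complexity

**MSC Classification:** 90C30, 90C26, 90C15

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x,\xi)]\quad\text{s.t.}\quad x\in X,\tag{1}$$

where $F(\cdot,\xi)$ is smooth and possibly nonconvex. An algorithm learns about $f$ by drawing $\xi$ and evaluating $\nabla F(\cdot,\xi)$ or $\nabla^2F(\cdot,\xi)$. Its sample complexity is the number of these evaluations. The set $X$ is deterministic. We treat both an arbitrary nonempty closed set and a set described by $m$ smooth functions,

$$X=\{x: c_i(x)=0,\ i\in\mathcal E;\ \ c_i(x)\le0,\ i\in\mathcal I\}.\tag{2}$$

The goal is a second-order stationary point (SSP) with first-order tolerance $\epsilon$ and curvature tolerance $\gamma$.

Shi, Zuo, Liu and Wang [16] asked whether constrained problems admit the same sample complexity as unconstrained ones. Their method Carme-ALM [16, Theorem 2] handles equality constraints with $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4})$ stochastic gradients and $\tilde O(\epsilon^{-2}+\gamma^{-4})$ stochastic Hessians. It assumes a uniform linear independence constraint qualification (strong LICQ) and a Lipschitz Hessian for Fletcher's augmented Lagrangian. Chen et al. [6] have since shown that the unconstrained complexity is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$. A polynomial gap therefore remains when $\gamma\ll\sqrt\epsilon$, even for regular equality constraints. This leads to the question we answer:

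> *Is the optimal unconstrained sample complexity attainable on every closed feasible set, with constants that do not depend on the set?*

### 1.1 Related work

**Second-order optimization.** Cubic regularization [13] is the basic deterministic method for finding SSPs. With stochastic derivatives, Fang et al. [9] and Arjevani et al. [2] obtained $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ evaluations. When each sample Hessian is Lipschitz, [16, Theorem 1] lowers the last term to $\gamma^{-4}$.

The optimal rate of Chen et al. [6] rests on the fact that negative-curvature steps with random signs form a martingale. Their tree estimator pays for the drift of the iterates by its length, and for the martingale part by its quadratic variation. They trace this accounting to earlier work of Wu et al., and we use it too. Random signs also appear in [2, 11], and nested reference points for variance reduction in [20]. All of these results are unconstrained.

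**Constrained stochastic optimization.** For first-order stationarity, Xu, Jin and Yang [19] obtained $O(\epsilon^{-3})$ samples with a nonconvex regularizer accessed through its proximal map. Theorem 2 below is a second-order counterpart. Second-order guarantees are known for manifolds [10], for deterministic equality constraints [16, 18], and for expectation constraints [4]. These bounds depend on the regularity of the constraints. The best one we know for deterministic nonlinear constraints is [16, Theorem 2]. Second-order conditions that hold without a constraint qualification, and their link to penalty methods, are due to Andreani et al. [1].

### 1.2 Contributions

The new ingredient is a replacement for the random sign that works on any set. We solve the cubic subproblem several times, each time adding a small linear term that opposes the steps found so far, and then move to one of the solutions at random. The resulting step has small drift and small variance relative to its expected decrease (Lemma 5). This gives a general reduction (Theorem 1) with three consequences.

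1. On any closed set, Tiram returns a feasible point that is an exact local minimizer of a slightly perturbed objective (Theorem 2). This result counts samples only, since the deterministic subproblems may be hard.
2. For (2), with a nearly feasible start and no constraint qualification, Tiram needs polynomial work. Its sample count is independent of $c$, of $m$ and of the feasibility tolerance (Theorem 3).
3. In the setting of [16, Theorem 2], Tiram starts anywhere and keeps the $O(\epsilon^{-3/2}+\gamma^{-3})$ bound on iterations and constraint evaluations. The smoothness hypothesis on Fletcher's function is not needed (Theorem 4).

| Method | Constraints | Stochastic gradients | Stochastic Hessians |
|---|---|---|---|
| Chen et al. [6] | none | $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-1})$ | $\tilde O(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ |
| SCPD [18] | equalities | $\tilde O(\epsilon^{-5}\gamma^{-7})$ | $\tilde O(\epsilon^{-3}\gamma^{-5})$ |
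| Carme-ALM [16] | equalities, strong LICQ, extra smoothness | $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-4})$ | $\tilde O(\epsilon^{-2}+\gamma^{-4})$ |
| Theorem 2 | any closed set | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ |
| Theorem 3 | (2), no qualification | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ |
| Theorem 4 | equalities, strong LICQ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ |

*Table 1: Sample complexity of second-order methods. The SCPD row is as reported in [16].*

In all three cases the total is $\tilde O(\epsilon^{-3}+\gamma^{-3})$, which is optimal up to logarithms (Corollary 1). For $\gamma\le\sqrt\epsilon$, it is smaller than the total in [16] by the factor $\min\{\epsilon\gamma^{-2},\gamma^{-1}\}$. At $\gamma=\epsilon$, for example, $\epsilon^{-4}$ becomes $\epsilon^{-3}$. For $\gamma\ge\sqrt\epsilon$, the total in [16] already has the optimal order, and the gain lies in the class of constraints.

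### 1.3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $[t]_+=\max\{t,0\}$, and $\nabla c(x)$ for the $n\times m$ matrix with columns $\nabla c_i(x)$. The symbol $\tilde O$ hides problem constants and powers of $\log(2n/(\epsilon\gamma\delta))$, where $\delta\in(0,1)$ is the failure probability.

**Assumption 1** *There is an open convex set $\mathcal X$ containing $x_0$ and all trial points of the algorithm, and $f\ge f_*$ on $\mathcal X$. A number $\Delta_f\ge f(x_0)-f_*$ is known.*

**Assumption 2** *Almost surely, $F(\cdot,\xi)$ is $C^2$ on $\mathcal X$, with $L_g$-Lipschitz gradient and $L_H$-Lipschitz Hessian.*

**Assumption 3** *For $x\in\mathcal X$, the derivatives $\nabla F(x,\xi)$ and $\nabla^2F(x,\xi)$ have means $\nabla f(x)$ and $\nabla^2f(x)$. Almost surely they lie within $\sigma_g$ and $\sigma_h$ of these means.*

**Remark 1** These conditions are part of Assumptions 1–4 of [16], including the convention that $\mathcal X$ contains the points the algorithm generates. One may always read $\mathcal X=\mathbb R^n$. They imply that $\nabla f$ is $L_g$-Lipschitz and $\nabla^2f$ is $L_H$-Lipschitz. All constants are positive, and throughout $0<\epsilon\le\min\{1,\sigma_g\}$ and $0<\gamma\le\min\{1,\sigma_h\}$.

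**Definition 1** *A point $x\in X$ is an $(\epsilon,\gamma)$-local minimizer of (1) if, for some $w$ with $\|w\|\le\epsilon$, it is a local minimizer over $X$ of*

$$y\mapsto f(y)-\langle w,y-x\rangle+\tfrac\gamma2\|y-x\|^2 .$$

**Definition 2** *Let $\mathcal A(x)=\mathcal E\cup\{i\in\mathcal I:c_i(x)\ge0\}$. A point $x$ is an $(\epsilon,\gamma,\theta)$-SSP of (1)–(2) if there is $\lambda\in\mathbb R^m$, with $\lambda_i\ge0$ for $i\in\mathcal I$ and $\lambda_i=0$ for $i\notin\mathcal A(x)$, such that*

$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad\|c_{\mathcal E}(x)\|\le\theta,\qquad c_i(x)\le\theta\ \ (i\in\mathcal I),$$

$$d^\top\Big(\nabla^2f(x)+\sum_i\lambda_i\nabla^2c_i(x)\Big)d\ge-\gamma\|d\|^2\quad\text{whenever }\nabla c_i(x)^\top d=0\text{ for all }i\in\mathcal A(x).$$

With $\mathcal I=\emptyset$ and $\theta=\epsilon$, Definition 2 is the $(\epsilon,\gamma)$-SSP of [16]. Definition 1 is in the spirit of smooth variational principles [5] and makes sense for every set. If $X$ has the form (2) and LICQ holds at the single point $x$, then Definition 1 implies Definition 2 with $\theta=0$. This follows from the classical necessary conditions [14, Theorems 12.1 and 12.5] applied to the perturbed objective.

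## 2 Multiscale stochastic estimator

### 2.1 Motivations

Estimating the change of a derivative over a distance $r$ to accuracy $\tau$ takes about $r^2/\tau^2$ samples. Suppose the iterates have total drift $D$ and quadratic variation $V$. Then they move a distance $r$ only $O(D/r+V/r^2)$ times on average, so keeping one reference point at each dyadic scale is cheap. The estimator below is a variant of the one in [6]. It is refreshed according to distance rather than time, and so draws no samples while the iterates barely move.

### 2.2 Multiscale stochastic estimator

Let $(\Phi,\sigma,L)$ be either $(\nabla f,\sigma_g,L_g)$ or $(\nabla^2f,\sigma_h,L_H)$, and let $\Phi(x,\xi)$ be the corresponding sample derivative. An *increment sample* from $z$ to $z'$ is a random element with mean $\Phi(z')-\Phi(z)$ and norm at most $L\|z'-z\|$. We use either

$$\Phi(z',\xi)-\Phi(z,\xi),\tag{3}$$

which costs two evaluations, or, for $\Phi=\nabla f$ and following the idea of [2],

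$$\nabla^2F(z+U(z'-z),\xi)(z'-z),\qquad U\sim\mathrm{Uniform}[0,1],\tag{4}$$

which costs one Hessian evaluation.

Fix an accuracy $\tau\in(0,\sigma]$, a radius $R>0$ and a number $\Lambda\ge1$. Let $r_j=2^{-j}R$, and let $J$ be the least nonnegative integer with $Lr_J\le\tau/2$. For $0\le j\le J$ put

$$\omega_j=\max\Big\{\frac1{J+1},\frac1{(j+1)(j+2)}\Big\},\qquad b_j=\begin{cases}\sigma,&j=0,\\2Lr_{j-1},&j\ge1,\end{cases}\qquad B_j=\Big\lceil\frac{128\Lambda b_j^2}{\tau^2\omega_j^2}\Big\rceil .$$

The estimator stores anchors $z_0,\dots,z_J$ and terms $Y_0,\dots,Y_J$. To *refresh level $j$ at $x$* means the following.

- Set $z_i=x$ for all $i\ge j$, and $Y_i=0$ for all $i>j$.
- If $j=0$, let $Y_0$ be the average of $B_0$ fresh samples $\Phi(x,\xi)$.
- If $j\ge1$, let $Y_j$ be the average of $B_j$ fresh increment samples from $z_{j-1}$ to $x$.

At $x_0$ we refresh level $0$. At $x_k$ with $k\ge1$, we refresh the smallest level $j$ with $\|x_k-z_j\|>r_j$, if there is one. The estimate is $\hat\Phi_k=\sum_jY_j$. The batch size requested at $x_k$ is determined by $x_0,\dots,x_k$.

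**Lemma 1** *Suppose the estimator is updated at no more than $K$ adaptively chosen points of $\mathcal X$. With probability at least $1-2(n+1)Ke^{-\Lambda}$, every estimate satisfies $\|\hat\Phi_k-\Phi(x_k)\|\le\tau$.*

*Proof.* See Appendix A. □

**Lemma 2** *Let $(x_k)$ be adapted to a filtration $(\mathcal F_k)$, let $N$ be a bounded stopping time, and put $d_k=(x_{k+1}-x_k)\mathbf 1\{k<N\}$. Suppose that*

$$\mathbb E\sum_k\big\|\mathbb E[d_k\mid\mathcal F_k]\big\|\le D,\qquad\mathbb E\sum_k\|d_k\|^2\le V.\tag{5}$$

*Then the expected numbers of level-$0$ samples and of increment samples requested at $x_0,\dots,x_N$ are at most, respectively,*

$$C_0:=B_0\Big(1+\frac{2D}R+\frac{4V}{R^2}\Big)=O\Big(\frac{\Lambda\sigma^2}{\tau^2}\Big(1+\frac DR+\frac V{R^2}\Big)\Big),\tag{6}$$

$$C_1:=\sum_{j=1}^JB_j\Big(\frac{2D}{r_j}+\frac{4V}{r_j^2}\Big)=O\Big(\frac{\Lambda L^2}{\tau^2}\big(RD+(J+1)^3V\big)\Big).\tag{7}$$

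*The hidden constants are absolute.*

*Proof.* See Appendix B. □

## 3 Tiram for arbitrary closed sets

By Lemma 2, we need iterates with $D=O(1/\epsilon)$ and $V=O(1/\gamma)$. Without constraints, random signs provide them. With constraints, the opposite of a feasible direction may be infeasible, and on a curved set even symmetric tangent steps have a drift proportional to the curvature. In addition, gradient errors enter the Hessian of the Lagrangian through the multipliers, which is the coupling identified in [16]. The step below avoids these difficulties because it uses neither tangent spaces nor multipliers.

### 3.1 Algorithm framework

We encode the constraints by a function $h:\mathcal X\to[0,+\infty]$ with $h(x_0)<\infty$, and write $\Psi=f+h$. It will be the indicator of $X$ or a penalty. At an iterate $x$ we may replace $h$ by a *surrogate* $h_x:\mathbb R^n\to[0,+\infty]$ with

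$$h_x(x)=h(x),\qquad h_x\ge h\ \text{ on }\mathcal X.\tag{8}$$

Except in Theorem 4, we take $h_x=h$.

Given estimates $g,H$ at $x$ and a *tilt* $v\in\mathbb R^n$, define the model

$$q_v(x+s)=\langle g+v,s\rangle+\frac12\langle s,Hs\rangle+\frac\gamma8\|s\|^2+\frac{L_H}6\|s\|^3 .$$

A measurable deterministic solver is applied to $q_v+h_x$, and its output is called a *trial point*. The sample complexity analysis needs only that the solver does no worse than staying at $x$.

**Condition A** *The trial point $y$ satisfies $q_v(y)+h_x(y)\le h(x)$.*

Fix

$$\beta=\frac\gamma{16},\qquad0<\eta\le\bar\eta:=\min\Big\{\frac\gamma{16L_H},\frac\epsilon{4\gamma}\Big\}.\tag{9}$$

**Algorithm 1: TiltedStep$(x,g,H)$**

> Set $S_0=0\in\mathbb R^n$ and $Q_0=0$. For $t=1,2,\dots$:
>
> 1. Set $v_t=\beta S_{t-1}$. Obtain a trial point $y_t$ for $q_{v_t}+h_x$ satisfying Condition A, and set $s_t=y_t-x$.
> 2. If $\|s_t\|\le\eta$, return $y_t$ and call it *short*.
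> 3. Set $S_t=S_{t-1}+s_t$ and $Q_t=Q_{t-1}+\|s_t\|^2$.
> 4. If $\beta\sqrt{\|S_t\|^2+Q_t}\ge\epsilon/4$, set $T=t$ and return $y_i$ with $i$ uniform on $\{1,\dots,T\}$.

The recursion $v_{t+1}=v_t+\beta s_t$ is dual ascent for the requirement that the random step have mean zero. Steering an average by opposing the running sum is the classical device of Blackwell approachability [3].

Step 4 ensures that every tilt used has $\|v_t\|\le\epsilon/4$. After $t$ trial points that are not short we have $Q_t>t\eta^2$, so there are at most $\lceil16\epsilon^2/(\gamma\eta)^2\rceil$ solver calls. All of them use the same $g$ and $H$ and draw no samples.

The outer method uses parameters $\Delta,V,A,N_g,N_h$, which are specified before Theorem 1.

**Algorithm 2: Tiram**

> Perform up to $A$ independent runs, each starting at $x_0$ with new estimators. In a run, for $k=0,1,\dots$:
>
> 1. Abandon the run if $\sum_{i<k}\|x_{i+1}-x_i\|^2>8V$. Also abandon it if the batches requested at $x_0,\dots,x_k$ need more than $8N_g$ gradient or $8N_h$ Hessian evaluations.
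> 2. Update the two estimators of Section 2 at $x_k$, obtaining $g_k$ and $H_k$.
> 3. Set $y=\mathrm{TiltedStep}(x_k,g_k,H_k)$.
> 4. If $y$ is short, output $\hat x=y$ when $h(y)\le8\Delta$, and abandon the run otherwise. If $y$ is not short, set $x_{k+1}=y$.
>
> If all runs are abandoned, report failure.

### 3.2 Complexity analysis

Assumptions 1–3 are in force. We call $(g,H)$ *accurate* at $x$ if

$$\|g-\nabla f(x)\|\le\epsilon/16,\qquad\|H-\nabla^2f(x)\|\le\gamma/8,$$

and we write $e=\nabla f(x)-g$. The gradient tolerance does not involve $\gamma$. The first lemma bounds the change of $\Psi$ at one trial point.

**Lemma 3** *If $(g,H)$ is accurate and $y=x+s$ satisfies Condition A, then*

$$\Psi(y)-\Psi(x)\le\langle e-v,s\rangle-\beta\|s\|^2 .$$

*Proof.* Since $\nabla^2f$ is $L_H$-Lipschitz and $H$ is accurate,

$$f(y)-f(x)\le\langle\nabla f(x),s\rangle+\frac12\langle s,Hs\rangle+\frac\gamma{16}\|s\|^2+\frac{L_H}6\|s\|^3=q_v(y)+\langle e-v,s\rangle-\beta\|s\|^2 .$$

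By (8) and Condition A, $h(y)-h(x)\le-q_v(y)$. Add the two inequalities. □

At a short trial point, the model and the objective have nearly the same derivatives.

**Lemma 4** *If $(g,H)$ is accurate, $\|v\|\le\epsilon/4$, and $y=x+s\in\mathcal X$ with $\|s\|\le\eta$, then*

$$\|\nabla q_v(y)-\nabla f(y)\|\le\epsilon/2,\qquad\|\nabla^2q_v(y)-\nabla^2f(y)\|\le\gamma/2 .$$

*Proof.* The gradient and Hessian of $\|s\|^3/6$ have norms $\|s\|^2/2$ and $\|s\|$. Also $\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)s\|\le L_H\eta^2/2$. Hence, by (9),

$$\|\nabla q_v(y)-\nabla f(y)\|\le\frac\epsilon{16}+\frac\epsilon4+\Big(\frac\gamma8+\frac\gamma4\Big)\eta+L_H\eta^2\le\frac{5\epsilon}{16}+\frac{7\gamma\eta}{16}\le\frac\epsilon2,$$

$$\|\nabla^2q_v(y)-\nabla^2f(y)\|\le\frac\gamma8+\frac\gamma4+2L_H\eta\le\frac\gamma2 .\qquad\square$$

The next lemma is the main step of the analysis. A single trial point may increase $\Psi$. On average, however, the trial points decrease it by enough to pay for both the mean and the second moment of the step.

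**Lemma 5** *Suppose $(g,H)$ is accurate and Algorithm 1 returns $y$ in Step 4. With $\mathbb E$ taken over the random index only,*

$$\mathbb E[\Psi(x)-\Psi(y)]\ge\max\Big\{\frac\epsilon{16}\big\|\mathbb E[y-x]\big\|,\ \frac\gamma{64}\,\mathbb E\|y-x\|^2\Big\}.$$

*Proof.* Put $W=\sqrt{\|S_T\|^2+Q_T}$. Expanding $\|S_T\|^2$ gives

$$\sum_{t=1}^T\langle v_t,s_t\rangle=\beta\sum_{t=1}^T\langle S_{t-1},s_t\rangle=\frac\beta2\big(\|S_T\|^2-Q_T\big).$$

Summing Lemma 3 over the trial points therefore yields

$$\sum_{t=1}^T\big(\Psi(y_t)-\Psi(x)\big)\le\langle e,S_T\rangle-\frac\beta2\big(\|S_T\|^2-Q_T\big)-\beta Q_T=\langle e,S_T\rangle-\frac\beta2W^2 .$$

The exit test gives $\beta W\ge\epsilon/4\ge4\|e\|$, and $\|S_T\|\le W$. Thus $\langle e,S_T\rangle\le\beta W^2/4$, and

$$\sum_{t=1}^T\big(\Psi(x)-\Psi(y_t)\big)\ge\frac\beta4W^2\ge\max\Big\{\frac\epsilon{16}\|S_T\|,\ \frac\gamma{64}Q_T\Big\}.$$

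Divide by $T$, and note that $\mathbb E[y-x]=S_T/T$ and $\mathbb E\|y-x\|^2=Q_T/T$. □

**Algorithmic parameters.** Choose $\eta$ as in (9), and let

$$\Delta\ge\Delta_f+h(x_0)+\epsilon\eta,\quad D=\frac{16\Delta}\epsilon,\quad V=\frac{64\Delta}\gamma,\quad K=\Big\lfloor\frac{8V}{\eta^2}\Big\rfloor+1,\quad A=\Big\lceil\log_2\frac2\delta\Big\rceil.\tag{10}$$

**Estimator parameters.** Let $\Lambda=\log(8(n+1)AK/\delta)$.

- The Hessian estimator uses $\tau=\gamma/8$, $R=\sigma_h/L_H$ and increments (3).
- The gradient estimator uses $\tau=\epsilon/16$. If $\gamma\ge\epsilon$, it uses $R=\sigma_g/L_g$ and increments (3). If $\gamma<\epsilon$, it uses $R=\epsilon/\gamma$ and increments (4).

Write $C_0^g,C_1^g$ and $C_0^h,C_1^h$ for the numbers (6)–(7) of the two estimators, and set

$$(N_g,N_h)=\begin{cases}(C_0^g+2C_1^g,\ \ C_0^h+2C_1^h),&\gamma\ge\epsilon,\\(C_0^g,\ \ C_0^h+2C_1^h+C_1^g),&\gamma<\epsilon.\end{cases}$$

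**Theorem 1** *Under Assumptions 1–3, for any $h$, any surrogates satisfying (8) and any solver satisfying Condition A, the following hold.*

*(i) With probability at least $1-\delta$, Tiram outputs a point $\hat x$ such that*

$$\|\hat x-x\|\le\eta,\quad h(\hat x)\le8\Delta,\quad\|\nabla q(\hat x)-\nabla f(\hat x)\|\le\frac\epsilon2,\quad\|\nabla^2q(\hat x)-\nabla^2f(\hat x)\|\le\frac\gamma2.\tag{11}$$

*Here $x$ is the last iterate and $q$ is the model for which the solver returned $\hat x$.*

*(ii) On every execution, Tiram performs at most $AK$ iterations and uses at most*

$$\tilde O(\epsilon^{-3})\ \text{stochastic gradients}\quad\text{and}\quad\tilde O(\epsilon^{-1}\gamma^{-2}+\gamma^{-3})\ \text{stochastic Hessians}.\tag{12}$$

*The hidden constants depend only on $\Delta,L_g,L_H,\sigma_g,\sigma_h$. The hidden logarithms include $\log K$.*

*Proof.* **Part I: Success probability.** Every move has length greater than $\eta$, and $K\eta^2>8V$. So at most $K$ iterations of a run pass Step 1.

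Imagine that all $A$ runs are carried out. By Lemma 1, the probability that any estimate in any run is inaccurate is at most $4(n+1)AKe^{-\Lambda}=\delta/2$.

Now consider one run. Let $\mathcal F_k$ be generated by all its randomness before the random index of iteration $k$ is drawn. Let $N\le K$ be the first $k$ at which the run ends or $(g_k,H_k)$ is inaccurate. Then $N$ is a stopping time.

Define $d_k$ as in Lemma 2, and let $Z_k=\Psi(x_{\min\{k,N\}})-f_*\ge0$. Lemma 5 applies on $\{k<N\}$, so

$$Z_k-\mathbb E[Z_{k+1}\mid\mathcal F_k]\ge\max\Big\{\frac\epsilon{16}\big\|\mathbb E[d_k\mid\mathcal F_k]\big\|,\ \frac\gamma{64}\mathbb E\big[\|d_k\|^2\mid\mathcal F_k\big]\Big\}.$$

Take expectations and sum over $k$. Since $Z_0\le\Delta-\epsilon\eta$, we obtain (5) with $D$ and $V$ from (10), together with $\mathbb E[Z_N+\epsilon\eta]\le\Delta$.

By Lemma 2 and Markov's inequality, each of the following events has probability at most $1/8$:

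- $\sum_k\|d_k\|^2>8V$;
- more than $8N_g$ gradient evaluations are requested at $x_0,\dots,x_N$;
- more than $8N_h$ Hessian evaluations are requested at $x_0,\dots,x_N$;
- $Z_N+\epsilon\eta>8\Delta$.

Suppose the run is abandoned although all its estimates were accurate. If this happens in Step 1, one of the first three events has occurred. If it happens in Step 4, Lemma 3 gives

$$8\Delta<h(y)\le\Psi(y)-f_*\le Z_N+\Big(\frac\epsilon{16}+\frac\epsilon4\Big)\eta,$$

so the fourth event has occurred. Hence a run is abandoned with accurate estimates with probability at most $1/2$. By independence, this happens to all runs with probability at most $2^{-A}\le\delta/2$.

With probability at least $1-\delta$, then, all estimates are accurate and some run produces an output. The output is short and passes the test in Step 4, so Lemma 4 gives (11).

**Part II: Sample complexity.** Step 1 limits the counts to $8AN_g$ and $8AN_h$. For $R=\sigma/L$, the bounds (6)–(7) give

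$$C_0+2C_1=O\Big(\frac\Lambda{\tau^2}\Big(\sigma^2+\sigma LD+L^2V\log^3\frac{2\sigma}\tau\Big)\Big).$$

For the Hessian estimator this is

$$O\Big(\Lambda\Big(\frac{\sigma_h^2}{\gamma^2}+\frac{\sigma_hL_H\Delta}{\epsilon\gamma^2}+\frac{L_H^2\Delta}{\gamma^3}\log^3\frac{2\sigma_h}\gamma\Big)\Big)=\tilde O(\epsilon^{-1}\gamma^{-2}+\gamma^{-3}).$$

For the gradient estimator with $\gamma\ge\epsilon$ it is

$$O\Big(\Lambda\Big(\frac{\sigma_g^2}{\epsilon^2}+\frac{\sigma_gL_g\Delta}{\epsilon^3}+\frac{L_g^2\Delta}{\epsilon^2\gamma}\log^3\frac{2\sigma_g}\epsilon\Big)\Big)=\tilde O(\epsilon^{-3}).$$

If $\gamma<\epsilon$, then $R=\epsilon/\gamma$ gives

$$\frac DR+\frac V{R^2}=\frac{80\Delta\gamma}{\epsilon^2}\le\frac{80\Delta}\epsilon,\qquad RD+V=\frac{80\Delta}\gamma .$$

Thus $C_0^g=\tilde O(\epsilon^{-3})$, and $C_1^g=\tilde O(\epsilon^{-2}\gamma^{-1})$ is absorbed by $\tilde O(\gamma^{-3})$. This proves (12). □

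We now take $h$ to be the indicator of $X$. The model $q_v$ is coercive, so it has a global minimizer on $X$, and its value there is at most $q_v(x)=0$. The trial points required below therefore exist.

**Theorem 2** *Let Assumptions 1–3 hold, let $X\subset\mathcal X$ be any closed set, and let $x_0\in X$. Run Tiram with $h=h_x$ the indicator of $X$, $\eta=\bar\eta$ and $\Delta=\Delta_f+\epsilon\bar\eta$. Let the solver return a local minimizer $y$ of $q_v$ over $X$ with $q_v(y)\le0$.*

*(i) With probability at least $1-\delta$, the output $\hat x$ is an $(\epsilon,\gamma)$-local minimizer of (1). If the solver returns global minimizers, then on the same event there is $w$ with $\|w\|\le\epsilon/2$ such that, for all $y\in X$,*

$$f(y)\ge f(\hat x)+\langle w,y-\hat x\rangle-\frac\gamma4\|y-\hat x\|^2-\frac{L_H}3\|y-\hat x\|^3.\tag{13}$$

*(ii) The sample counts satisfy (12), with bounds that do not depend on $X$.*

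*Proof.* Part (ii) follows from Theorem 1(ii). For (i), work on the event (11) and put $p=q-f$ and $w=-\nabla p(\hat x)$.

The Hessian of $\|s\|^3/6$ is $1$-Lipschitz [12], so $\nabla^2p$ is $2L_H$-Lipschitz on $\mathcal X$. Taylor's theorem and (11) give

$$p(y)-p(\hat x)\le-\langle w,y-\hat x\rangle+\frac\gamma4\|y-\hat x\|^2+\frac{L_H}3\|y-\hat x\|^3 .$$

If $q(y)\ge q(\hat x)$, then $f(y)-f(\hat x)\ge p(\hat x)-p(y)$, so (13) holds at $y$. This covers all $y\in X$ near $\hat x$, and all of $X$ when the solver is global. For $\|y-\hat x\|\le3\gamma/(4L_H)$, the last two terms of (13) sum to at least $-\frac\gamma2\|y-\hat x\|^2$. This gives Definition 1. □

## 4 Tiram for smooth equality and inequality constraints

For sets of the form (2) we take $h$ to be a smooth penalty. The subproblems are then unconstrained, and an approximate SSP of each is enough.

**Assumption 4** *Each $c_i$ is $C^2$ on $\mathcal X$ with $L_H^c$-Lipschitz Hessian. We write $M_c=\sqrt m\,L_H^c$.*

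**Condition B** *With $\varphi=q_v+h_x$, the trial point $y$ satisfies $\|\nabla\varphi(y)\|\le\epsilon/4$ and $\nabla^2\varphi(y)\succeq-\frac\gamma4I$.*

The first penalty needs no constraint qualification. For a feasibility tolerance $\theta\in(0,1]$, let

$$h=h_x=8\Delta P,\qquad P(y)=\theta^{-2}\|c_{\mathcal E}(y)\|^2+\theta^{-3}\sum_{i\in\mathcal I}[c_i(y)]_+^3.\tag{14}$$

The second is for the setting of [16].

**Assumption 5 (Strong LICQ)** *We have $\mathcal I=\emptyset$. At every trial point $y$, $\|\nabla f(y)\|\le L_f$ and $\|\nabla c(y)\lambda\|\ge\sqrt\nu\,\|\lambda\|$ for all $\lambda\in\mathbb R^m$.*

Put $\rho=2(L_f+1)/\sqrt\nu$ and $\psi(u)=\sqrt{\|u\|^2+\epsilon^2}-\epsilon$. Let $\tilde c_x$ be the second-order Taylor polynomial of $c$ at $x$. As is usual in composite optimization [7, 8], we place the Taylor model inside the outer function:

$$h(y)=\rho\psi(c(y)),\qquad h_x(y)=\rho\psi(\tilde c_x(y))+\frac{\rho M_c}6\|y-x\|^3.\tag{15}$$

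For $x\in\mathcal X$ and $y=x+s\in\mathcal X$, Assumption 4 gives

$$\begin{gathered}\|c(y)-\tilde c_x(y)\|\le\frac{M_c}6\|s\|^3,\qquad\|\nabla c(y)-\nabla\tilde c_x(y)\|\le\frac{M_c}2\|s\|^2,\\ \Big\|\sum_i\lambda_i\big(\nabla^2c_i(y)-\nabla^2c_i(x)\big)\Big\|\le M_c\|\lambda\|\|s\|.\end{gathered}\tag{16}$$

Since $\psi$ is $1$-Lipschitz, the first of these bounds implies (8).

### 4.1 Complexity analysis

By *polynomial work* we mean a number of derivative evaluations, arithmetic operations and eigenvector computations that is polynomial in the following quantities: $n,m,1/\epsilon,1/\gamma,1/\theta,\log(1/\delta)$, the problem constants and their reciprocals, and the norms of $\nabla f,c,\nabla c,\nabla^2c_i$ at $x_0$.

**Lemma 6** *In the settings of Theorems 3 and 4 below, Conditions A and B can be met by a deterministic solver for which Tiram performs polynomial work.*

*Proof.* See Appendix C. □

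**Theorem 3** *Let Assumptions 1–3 hold, and let Assumption 4 hold on $\mathbb R^n$. Suppose $P(x_0)\le1/16$, as is the case for any feasible $x_0$. Run Tiram with (14), $\eta=\bar\eta$, $\Delta=2(\Delta_f+\epsilon\bar\eta)$ and the solver of Lemma 6.*

*(i) With probability at least $1-\delta$, the output is an $(\epsilon,\gamma,\theta)$-SSP of (1)–(2).*

*(ii) The sample counts satisfy (12), with bounds that do not depend on $c$, $m$ or $\theta$.*

*Proof.* We have $h(x_0)\le\Delta/2$, so (10) holds. Neither $\Delta$ nor $\eta$ depends on $c$, $m$ or $\theta$, so Theorem 1 gives (ii).

On the event (11) we have $P(\hat x)\le1$, which gives both feasibility requirements. Combining (11) with Condition B yields

$$\|\nabla f(\hat x)+\nabla h(\hat x)\|\le\epsilon,\qquad\nabla^2f(\hat x)+\nabla^2h(\hat x)\succeq-\gamma I.\tag{17}$$

Set $\lambda_i=16\Delta\theta^{-2}c_i(\hat x)$ for $i\in\mathcal E$, and $\lambda_i=24\Delta\theta^{-3}[c_i(\hat x)]_+^2$ for $i\in\mathcal I$. These multipliers have the signs and support required by Definition 2. At $\hat x$ we have $\nabla h=\nabla c\,\lambda$ and

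$$\nabla^2h=\sum_i\lambda_i\nabla^2c_i+\frac{16\Delta}{\theta^2}\sum_{i\in\mathcal E}\nabla c_i\nabla c_i^\top+\frac{48\Delta}{\theta^3}\sum_{i\in\mathcal I}[c_i]_+\nabla c_i\nabla c_i^\top .$$

The last two sums annihilate every $d$ orthogonal to the gradients indexed by $\mathcal A(\hat x)$. So (17) gives the remaining requirements. □

**Remark 2** Section 4 of [16] sets the quadratic penalty aside because a large penalty parameter inflates the Lipschitz constant of the Hessian. In Theorem 3 that constant affects only the deterministic solver, since the cubic term has to cover the Taylor error of $f$ alone. Some condition on $x_0$ is natural here: without a constraint qualification, finding a nearly feasible point is itself a global optimization problem.

**Theorem 4** *Let Assumptions 1–5 hold, with $x_0$ not necessarily feasible. Run Tiram with (15), the solver of Lemma 6, and $\gamma$ replaced by $\gamma'=\min\{\gamma,\sqrt\epsilon\}$. Take*

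$$\eta=\kappa\gamma',\qquad\kappa=\min\Big\{\frac14,\frac1{16L_H},\frac1{M_c},\frac1{9\rho M_c}\Big\},\qquad\Delta=\Delta_f+\rho\|c(x_0)\|+1 .$$

*(i) With probability at least $1-\delta$, the output is an $(\epsilon,\gamma,\epsilon)$-SSP. The number of iterations, and of evaluations of $c$ and its first two derivatives, is $O\big((\epsilon^{-3/2}+\gamma^{-3})\log(2/\delta)\big)$.*

*(ii) Tiram uses $\tilde O(\epsilon^{-3})$ stochastic gradients and $\tilde O(\epsilon^{-2}+\epsilon^{-1}\gamma^{-2}+\gamma^{-3})$ stochastic Hessians.*

*Proof.* Since $\gamma'^2\le\epsilon$, the radius $\eta$ satisfies (9) with $\gamma'$ in place of $\gamma$. Since $\psi(u)\le\|u\|$ and $\epsilon\eta\le1$, the choice of $\Delta$ satisfies (10). So Theorem 1 applies.

**Part I: Stationarity and feasibility.** Work on the event (11). Put $u=\tilde c_x(\hat x)$, $G=\nabla\tilde c_x(\hat x)$ and

$$\lambda=\rho\nabla\psi(u)=\frac{\rho u}{\sqrt{\|u\|^2+\epsilon^2}},\qquad\text{so that }\|\lambda\|\le\rho .$$

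Differentiating (15) gives $\|\nabla h_x(\hat x)-G\lambda\|\le\rho M_c\eta^2/2$. By Condition B, (11), (16) and $\eta^2\le\kappa^2\epsilon$,

$$\|\nabla f(\hat x)+\nabla c(\hat x)\lambda\|\le\frac\epsilon4+\frac\epsilon2+\rho M_c\eta^2\le\epsilon .$$

Assumption 5 now gives $\sqrt\nu\|\lambda\|\le L_f+1$, that is, $\|\lambda\|\le\rho/2$. The formula for $\lambda$ then forces $\|u\|\le\epsilon/\sqrt3$. Therefore

$$\|c(\hat x)\|\le\frac\epsilon{\sqrt3}+\frac{M_c\eta^3}6\le\frac\epsilon{\sqrt3}+\frac\epsilon6\le\epsilon .$$

For the curvature condition, write

$$\nabla^2h_x(\hat x)=\sum_i\lambda_i\nabla^2c_i(x)+\rho\,G\nabla^2\psi(u)G^\top+E,$$

where $\|E\|\le\rho M_c\eta$ and $\|\nabla^2\psi(u)\|\le1/\epsilon$. Let $d$ be a unit vector with $\nabla c(\hat x)^\top d=0$. By (16), $\|G^\top d\|\le M_c\eta^2/2$. Condition B, (11) and (16) give

$$d^\top\Big(\nabla^2f(\hat x)+\sum_i\lambda_i\nabla^2c_i(\hat x)\Big)d\ge-\frac{\gamma'}4-\frac{\gamma'}2-2\rho M_c\eta-\frac{\rho M_c^2\eta^4}{4\epsilon}.$$

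Here $\rho M_c\eta\le\gamma'/9$ and $M_c\eta^3\le\epsilon$. The right side is thus at least $-(\frac34+\frac29+\frac1{36})\gamma'=-\gamma'\ge-\gamma$.

**Part II: Iteration and sample complexity.** We have $K=O(\gamma'^{-3})=O(\epsilon^{-3/2}+\gamma^{-3})$. All subproblems of one iteration share $\tilde c_x$, so an iteration evaluates the constraints and their derivatives once. Step 4 adds at most one evaluation per run. Finally, (12) with $\gamma'$ in place of $\gamma$ gives (ii). □

Optimality follows from the unconstrained lower bound of Chen et al., stated as Lemma 8 in Appendix D. None of the upper bounds above depends on it.

**Corollary 1** *Fix the problem constants and $m\ge1$. For small $\epsilon,\gamma$ and a dimension polynomial in $1/\epsilon$ and $1/\gamma$, consider any algorithm that finds the type of point in Theorem 2, 3 or 4 with probability at least $2/3$ on all instances of that theorem. It needs $\tilde\Omega(\epsilon^{-3}+\gamma^{-3})$ stochastic derivative evaluations in the worst case. The total sample complexity of each of the three problems is therefore $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$.*

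*Proof.* Take an unconstrained instance from Lemma 8. Add variables $u\in\mathbb R^m$ on which $F$ does not depend, impose $c(x,u)=u=0$, and start at $(x_0,0)$. The hypotheses of all three theorems hold, with $\nu=1$; rescaling $c$ gives any other value of $\nu$.

Each query to the new instance is simulated by one query to the old one. If $(x,u)$ satisfies Definition 1 or 2, then $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$. So the lower bound carries over. The upper bounds match it because $\epsilon^{-1}\gamma^{-2}\le\epsilon^{-3}+\gamma^{-3}$. □

## 5 Conclusion

Deterministic constraints do not increase the worst-case sample complexity of second-order stationarity, up to logarithms. This holds for every relation between $\epsilon$ and $\gamma$, and it answers the question of [16] without a constraint qualification. The reason is Lemma 5, which turns any deterministic descent solver into a random step whose drift and variance are paid for by the decrease of the objective.

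We have proved optimality only for the total number of stochastic evaluations, and not for the two budgets separately. Tiram may also solve many subproblems per iteration, and we have not tried to minimize this deterministic work.

## A Proof of Lemma 1

After the update at $x_k$, we have $\|x_k-z_j\|\le r_j$ for every $j$. Indeed, an anchor is either left in place because it satisfies this inequality, or it is moved to $x_k$.

When level $j\ge1$ is refreshed, the minimality of $j$ gives $\|x_k-z_{j-1}\|\le r_{j-1}$. Its centered increment samples therefore have norm at most $b_j$. At level $0$, the centered samples have norm at most $b_0$ by Assumption 3.

Condition on the past and apply Lemma 7. A level-$j$ batch average differs from its mean by more than $\tau\omega_j/4$ with probability at most

$$2(n+1)\exp\Big(-\frac{B_j\tau^2\omega_j^2}{128\,b_j^2}\Big)\le2(n+1)e^{-\Lambda}.$$

Each update draws at most one batch. So with the stated probability no batch has such an error.

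The term $Y_j$ is overwritten whenever $z_j$ or $z_{j-1}$ is moved, and it is set to zero only when $z_j=z_{j-1}$. On the good event we therefore have, after every update,

$$\|Y_0-\Phi(z_0)\|\le\frac{\tau\omega_0}4,\qquad\|Y_j-\Phi(z_j)+\Phi(z_{j-1})\|\le\frac{\tau\omega_j}4\quad(j\ge1).$$

Since $\sum_j\omega_j\le2$, telescoping gives $\|\hat\Phi_k-\Phi(z_J)\|\le\tau/2$. Finally, $\|\Phi(z_J)-\Phi(x_k)\|\le Lr_J\le\tau/2$. □

## B Proof of Lemma 2

Put $a_k=\mathbb E[d_k\mid\mathcal F_k]$ and $M_k=\sum_{l<k}(d_l-a_l)$. By (5), $(M_k)$ is a square-integrable martingale with $\mathbb E\|M_N\|^2\le V$.

Fix a level $j$. Let $t_0=0$, and let $t_1,t_2,\dots$ be the successive times in $\{1,\dots,N\}$ at which $z_j$ is reset, whichever level causes the reset. Once these times are exhausted, set $t_i=N$. The $t_i$ are bounded stopping times.

Each refresh of level $j$ after time $0$ occurs at some $t_i$ with $\|x_{t_i}-x_{t_{i-1}}\|>r_j$. Either the drift part or the martingale part of this displacement exceeds $r_j/2$. Hence

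$$\mathbf 1\{\|x_{t_i}-x_{t_{i-1}}\|>r_j\}\le\frac2{r_j}\sum_{t_{i-1}\le k<t_i}\|a_k\|+\frac4{r_j^2}\|M_{t_i}-M_{t_{i-1}}\|^2 .$$

By optional stopping, the martingale increments over these intervals are orthogonal. Summing over $i$ shows that the expected number of such refreshes is at most $2D/r_j+4V/r_j^2$. Multiplying by $B_j$ and adding the initial batch gives $C_0$ and $C_1$.

It remains to estimate these numbers. We have $b_j\ge\tau$, by $\tau\le\sigma$ and the minimality of $J$. So the ceilings change $B_j$ by at most a factor of two. This gives (6). Since $b_j=4Lr_j$ for $j\ge1$, it also gives

$$C_1=O\Big(\frac{\Lambda L^2}{\tau^2}\sum_{j=1}^J\frac{r_jD+V}{\omega_j^2}\Big).$$

Now (7) follows from

$$\sum_j\frac{r_j}{\omega_j^2}\le R\sum_{j\ge1}2^{-j}(j+1)^2(j+2)^2=O(R),\qquad\sum_j\frac1{\omega_j^2}\le(J+1)^3.\qquad\square$$

## C A descent method for the subproblem

*Proof of Lemma 6.* We use the standard combination of gradient and negative-curvature steps; see, for example, [17].

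Fix a subproblem $\varphi=q_v+h_x$. Since $h_x\ge0$ and $\|v\|\le1$, the inequality $\varphi(x+s)\le\varphi(x)$ implies

$$\frac{L_H}6\|s\|^3\le h(x)+(\|g\|+1)\|s\|+\|H\|\|s\|^2 .$$

This level set therefore lies in the ball about $x$ of radius

$$R_1=\max\{1,\ 6(h(x)+\|g\|+1+\|H\|)/L_H\}.$$

Consequently,

$$\varphi(x)-\inf\varphi\le\Delta_\varphi:=h(x)+(\|g\|+1)R_1+\|H\|R_1^2 .$$

Let $\Gamma\ge1$ be a Lipschitz constant for both $\nabla\varphi$ and $\nabla^2\varphi$ on the ball of radius $R_1+1$. Starting from $y=x$, repeat the following.

- If $\|\nabla\varphi(y)\|>\epsilon/4$, move a distance $\epsilon/(4\Gamma)$ along $-\nabla\varphi(y)$. This lowers $\varphi$ by at least $\epsilon^2/(32\Gamma)$.
- Otherwise, if $\lambda_{\min}(\nabla^2\varphi(y))<-\gamma/4$, take a corresponding unit eigenvector $d$ with $\langle\nabla\varphi(y),d\rangle\le0$ and move a distance $\gamma/(4\Gamma)$ along it. This lowers $\varphi$ by at least $\gamma^3/(192\Gamma^2)$.
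- Otherwise, return $y$.

Each step starts in the level set and has length at most one. So Taylor's theorem with constant $\Gamma$ justifies the two decreases. The method stops after $O(1+\Delta_\varphi(\Gamma\epsilon^{-2}+\Gamma^2\gamma^{-3}))$ steps, at a point satisfying Conditions A and B.

We now bound $\Delta_\varphi$ and $\Gamma$ on every execution. Each move of Tiram is longer than $\eta$, so an iterate that passes Step 1 satisfies

$$\|x_k-x_0\|\le\frac1\eta\sum_{i<k}\|x_{i+1}-x_i\|^2\le\frac{8V}\eta .$$

Whether or not it is accurate, each estimate satisfies

$$\|\hat\Phi_k\|\le\|\Phi(x_0)\|+8LV/\eta+\sigma+2LR .$$

By Assumption 4, the functions $c$, $\nabla c$ and $\nabla^2c_i$ grow at most cubically with the distance from $x_0$. Hence $h(x_k)$, $R_1$ and $\Delta_\varphi$ are polynomially bounded.

On balls of polynomial radius, the functions $t^2$, $[t]_+^3$, $\psi$ and $\|s\|^3$ have first and second derivatives that are bounded and Lipschitz with polynomial constants. The chain rule then gives an explicit polynomial value of $\Gamma$ for both (14) and (15). There are at most $AK\lceil16\epsilon^2/(\gamma\eta)^2\rceil$ subproblems, where $\gamma$ is the tolerance with which Tiram is run. The total work is therefore polynomial. □

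## D Supporting lemmas

**Lemma 7 (Matrix Hoeffding inequality [15, Theorem 1.3])** *Let $X_1,\dots,X_B$ be independent and centered, with $\|X_i\|\le b$ almost surely. Suppose they are all vectors in $\mathbb R^n$ or all symmetric $n\times n$ matrices. Then*

$$\Pr\Big\{\Big\|\frac1B\sum_iX_i\Big\|\ge t\Big\}\le2(n+1)\exp\Big(-\frac{Bt^2}{8b^2}\Big).$$

The vector case follows from the matrix case by symmetric dilation.

**Lemma 8 (Chen et al. [6, Theorem 4.2])** *Fix positive $\Delta_f,L_g,L_H,\sigma_g,\sigma_h,L_f$. Consider unconstrained instances that satisfy Assumptions 1–3 and $\|\nabla f\|\le L_f$ on $\mathbb R^n$. Let $\epsilon,\gamma$ be sufficiently small, and let $n$ exceed a threshold polynomial in $1/\epsilon$ and $1/\gamma$. Suppose a randomized algorithm returns, on every such instance and with probability at least $2/3$, a point with $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$. Then in the worst case it makes*

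$$\Omega\big(\epsilon^{-3}\log^{-1/4}(1/\epsilon)+\gamma^{-3}\big)$$

*stochastic gradient and Hessian evaluations in total, even if it may reuse samples at adaptively chosen points.*
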